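# On Learning a Market by Watching One Basket in the Mean-Divergence Model: the Blind and the Sighted

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean-divergence model of Nock, Magdalou, Briys and Nielsen, returns follow an exponential family and portfolios are ranked by certainty equivalents. We ask what an investor loses if she sees only the return of her own portfolio. On markets where the ban on short sales does not bind, fixed or drifting, we determine the minimax regret for *every* exponential family, up to one logarithmic factor.

For smooth families and a fixed market, exactly two rates occur. The regret is $\Theta(\ln T)$, as if every stock were observed, when the premium gradients of each optimal portfolio span the space as risk aversion varies. Otherwise it is $\Theta(\sqrt T)$. With independent stocks, the spanning condition holds almost everywhere if and only if at most one stock is Gaussian. Without smoothness, every exponent in $(0,1/2)$ occurs, and the Itakura-Saito premium can give the exponent $1/3$.

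## 1. Introduction

In *A Study in Scarlet*, Sherlock Holmes maintains that a logician could infer the possibility of an Atlantic from a drop of water. An investor who reads only the bottom line of her account has a similar task: to infer a market of $d$ stocks from one number a day.

Nock et al. (2011) extended Markowitz' model from Gaussian returns to exponential families. They borrow two characters from Mark Twain: the fool, who spreads his money evenly, and the wise man, who fills one basket and watches it. Their algorithm, however, watches the whole market, since its update takes the market parameter as input. We take Twain literally. *Is watching one's own basket enough?*

Earlier work suggests two approaches. First, the realized utility is a noisy value of the objective, as in bandit convex optimization. There, regret $\sqrt T$ is unavoidable even for quadratic objectives (Shamir, 2013). See Besbes et al. (2015) and Liu et al. (2025) for drifting objectives, and Du et al. (2021) for mean-variance portfolios. This approach does not exploit what the distribution of one portfolio's return says about the others.

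Second, parametric problems are known to be hard when the optimal action is uninformative. Broder & Rusmevichientong (2012) obtain $\sqrt T$ for pricing with an uninformative price, and $\ln T$ when all prices are informative. Ziemann & Sandberg (2021) derive $\sqrt T$ lower bounds in linear control from a singular Fisher information. We owe that idea to them. These results do not say which markets are uninformative. Nor do they cover information that varies roughly with the action, as it can here. General complexity measures exist (Foster et al., 2021), but must still be evaluated in each model.

In this paper, we reduce the minimax regret to a design problem on $d\times d$ information matrices, with no regularity assumption on the family. We then identify the uninformative markets and compute the rates. Markowitz' Gaussian market is the only one in which every optimal portfolio reveals a single dimension. With independent stocks from a common non-Gaussian family, an optimal portfolio reveals as many dimensions as it has distinct nonzero weights. Thus the fool and the wise man see equally little, while almost everyone else sees everything.

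Section 2 studies what a basket reveals, Section 3 gives the algorithm and the rates, Section 4 works out examples, and Section 5 concludes.

**Notations.** $\mathbb P$ is the probability simplex in $\mathbb R^d$, $d\ge2$. The all-one vector is $\mathbf 1$, the basis vectors are $\mathbf 1_j$, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_q$ is the $L^q$ norm. Positive constants $c,C$ may change from line to line. They depend only on the family, the risk aversion and the class of markets, as do the constants in $\asymp$.

## 2. The mean-divergence model seen through one basket

Returns $w\in\mathbb R^d$ have law $p_\theta(\mathrm dw)=\exp(w^\top\theta-\psi(\theta))\,\mu(\mathrm dw)$, where $\mu$ is any measure not carried by an affine hyperplane. On the interior $\mathbb S$ of its domain, $\psi$ is analytic, $\nabla\psi$ is the mean, and $\Sigma=\nabla^2\psi\succ0$ is the covariance. For risk aversion $a>0$, the certainty equivalent of $\alpha\in\mathbb P$ is (Nock et al., 2011, Theorem 1)
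$$\mathrm C_\psi(\alpha;\theta)=\big(\psi(\theta)-\psi(\theta-a\alpha)\big)/a .$$
The gradient of the risk premium, at risk aversion $b$, is
$$\nabla^b_{\mathrm P}(\alpha;\theta)=\nabla\psi(\theta)-\nabla\psi(\theta-b\alpha).$$

Call $\gamma\in\mathbb S$ *neutral* if $\nabla\psi(\gamma)=\lambda\mathbf 1$ for some $\lambda$. Neutral parameters form an analytic curve $\gamma(\lambda)$ with tangent $\Sigma(\gamma)^{-1}\mathbf 1$. Call $\theta$ *natural* if $\theta=\gamma+ar$ with $\gamma$ neutral and $r\in\mathbb P$. These are the markets where short sales would not help. In them, the "natural market allocation" of Nock et al. is an actual portfolio, after shifting and scaling.

We fix a compact class $\mathbb K$ of natural markets with $\mathbb K\cup(\mathbb K-a\mathbb P)\subset\mathbb S$. We assume that it is *thick*: every ball of radius $\delta\le c$ centered in $\mathbb K$ contains a ball of radius $c\delta$ included in $\mathbb K$. The main example is
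$$\mathbb K=\Gamma+a\mathbb A,\tag{1}$$
where $\Gamma$ is a compact neutral arc and $\mathbb A\subseteq\mathbb P$ is compact and convex, of dimension $d-1$. It is thick by the next lemma.

**Lemma 1.** *The map $(\lambda,r)\mapsto\gamma(\lambda)+ar$, with $\mathbf 1^\top r=1$, is an analytic diffeomorphism onto an open set. The differential $\mathrm Dr(\theta)$ of the $r$-component of its inverse has kernel spanned by $\Sigma(\gamma)^{-1}\mathbf 1$. For $\theta,\theta'\in\mathbb K$, the gap $\mathrm G_\theta(\alpha)\doteq\mathrm C_\psi(r(\theta);\theta)-\mathrm C_\psi(\alpha;\theta)$ satisfies*
$$\mathrm G_\theta(\alpha)\asymp|\alpha-r(\theta)|^2,\qquad \mathrm G_{\theta'}(\alpha)\le C\big(\mathrm G_\theta(\alpha)+|\theta-\theta'|^2\big).\tag{2}$$

**Proof.** The differential of the map is invertible because $\mathbf 1^\top\Sigma^{-1}\mathbf 1>0$. The map is injective because $\gamma$ is the unique minimizer of $\psi$ on the hyperplane $\mathbf 1^\top x=\mathbf 1^\top\theta-a$. The kernel of $\mathrm Dr$ is the tangent to the neutral curve. By neutrality, $a\mathrm G_\theta(\alpha)$ is the Bregman divergence $D_\psi(\theta-a\alpha\|\gamma)$. Compactness gives the first part of (2). The second follows since $r$ is Lipschitz on $\mathbb K$. □

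The investor observes only $\omega=\alpha^\top w$. Its score and Fisher information are (Sundberg, 1974)
$$s_{\theta,\alpha}(\omega)\doteq\mathrm E_\theta[w\mid\omega]-\nabla\psi(\theta),\qquad J(\theta,\alpha)\doteq\mathrm E_\theta[s_{\theta,\alpha}s_{\theta,\alpha}^\top].$$
Put $\sigma_v(\theta,\alpha)\doteq(v^\top J(\theta,\alpha)v)^{1/2}$. By Cauchy-Schwarz,
$$\sigma_v(\theta,\alpha)=\sup\{\mathrm{Cov}_\theta(v^\top w,\phi(\omega)):\mathrm E_\theta\phi(\omega)^2\le1\}.\tag{3}$$
The *rank* of a market $\theta$ is the rank of $J(\theta,r(\theta))$. The market is *blind* if its rank is less than $d$.

**Lemma 2.** *On $\mathbb K\times\mathbb P$:*

*(i) $\sigma_v(\theta,\alpha)$ is lower semicontinuous in $(\theta,\alpha,v)$.*

*(ii) The range of $J(\theta,\alpha)$ is the span of $\{\nabla^b_{\mathrm P}(\alpha;\theta):0\le b\le a\}$.*

*(iii) There is $c_0>0$ such that, for all unit $v$,*
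$$\sigma_v(\theta,\alpha)^2+\mathrm G_\theta(\alpha)+|\mathrm Dr(\theta)v|\ge c_0 .\tag{4}$$

**Proof.** (i) $\sigma_v^2$ is the supremum, over bounded continuous $\phi$, of the continuous functions $2\mathrm{Cov}_\theta(v^\top w,\phi(\omega))-\mathrm E_\theta\phi(\omega)^2$.

(ii) We have
$$v^\top\nabla^b_{\mathrm P}(\alpha;\theta)=-\,\mathrm E_\theta[v^\top s_{\theta,\alpha}(\omega)\,e^{-b\omega}]\,/\,\mathrm E_\theta e^{-b\omega}.$$
By uniqueness of Laplace transforms, this vanishes on $[0,a]$ iff $\sigma_v=0$.

(iii) By (i) and compactness, it suffices to rule out a zero. At a zero, $\alpha=r(\theta)$ and $v=t\,\Sigma(\gamma)^{-1}\mathbf 1$ with $t\ne0$. Moreover $v^\top\nabla^b_{\mathrm P}$ vanishes on $[0,a]$. But its derivative at $b=a$ is $v^\top\Sigma(\gamma)\alpha=t$. □

**Theorem 1.** *Let $\mathbb K$ be as in (1).*

*(i) The blind markets either fill $\mathbb K$ or form a closed Lebesgue-null set.*

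*(ii) All markets of $\mathbb K$ have rank one iff the family is Gaussian.*

*(iii) Let $w=BF$, with $B$ invertible and $F_1,\dots,F_d$ independent. The blind markets fill $\mathbb K$ iff at least two of the $F_j$ are Gaussian.*

*(iv) If $\psi(\theta)=\sum_jf(\theta_j)$ with $f$ not quadratic, the rank of $\theta$ is the number of distinct nonzero weights of $r(\theta)$.*

**Proof.** (i) By Lemma 2(ii), the blind markets are the zeros of $\det\int_0^a\nabla^b_{\mathrm P}(\nabla_{\mathrm P}^{b})^\top\mathrm db$, evaluated at $(r(\theta);\theta)$. This function is analytic near the connected set $\mathbb K$.

(ii) In the Gaussian case $\nabla^b_{\mathrm P}=b\Sigma\alpha$. Conversely, fix $\gamma\in\Gamma$ and let $\chi(x)=D_\psi(\gamma+x\|\gamma)$. Rank one at $\gamma+a\alpha$ means that the curve $b\mapsto\nabla\chi(b\alpha)$ lies on a line. This line passes through $0$ with direction $\Sigma(\gamma)\alpha$. So $\nabla\chi(x)$ is parallel to $\Sigma(\gamma)x$ on an open set, hence everywhere by analyticity.

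It follows that $\chi$ is constant on each small ellipsoid $x^\top\Sigma(\gamma)x=\text{const}$. In particular $\chi$ is even near $0$, and the third derivatives of $\psi$ vanish at $\gamma$. This holds all along $\Gamma$, so $\Sigma$ is constant on $\Gamma$, and $\Gamma$ is a segment. On $\Gamma-\gamma$ we get $\chi(x)=x^\top\Sigma x/2$. Since this segment meets every small ellipsoid, $\psi$ is quadratic.

(iii) Put $u=B^\top v$ and $\beta=B^\top r(\theta)$. Let $\kappa_{j,k}$ be the $k$-th cumulant of $F_j$ under $p_\gamma$. Expanding $v^\top\nabla\psi(\gamma+br(\theta))$ in $b$ shows that $\sigma_v(\theta,r(\theta))=0$ iff
$$\sum_ju_j\,\kappa_{j,k+1}\,\beta_j^{\,k}=0\quad\text{for all }k\ge1.\tag{5}$$
A Gaussian factor appears only in the equation $k=1$. Two such factors therefore give a solution $u\neq0$.

A non-Gaussian factor has infinitely many nonzero cumulants (Marcinkiewicz, 1939). So if at most one factor is Gaussian, we can choose distinct $k_1,\dots,k_d\ge1$ with $\kappa_{j,k_j+1}\ne0$. The determinant of these $d$ equations is a homogeneous polynomial in $\beta$. It is nonzero, because the monomial $\prod_j\beta_j^{k_j}$ arises from exactly one permutation. It cannot vanish on all of $B^\top\mathbb A$, which generates a cone with nonempty interior.

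(iv) Here $B=I$ and the coordinates of $\gamma$ are equal. So (5) reads $\sum_jv_jr_j^k=0$ for $k$ in an infinite set. Letting $k\to\infty$, this holds iff the $v_j$ sum to zero on each group of stocks sharing a nonzero weight. □

We next control how the information varies with the market and with the portfolio.

**Lemma 3.** *Let $\theta,\theta'$ lie in a fixed compact neighborhood of $\mathbb K$ in $\mathbb S$, with $\delta=|\theta'-\theta|\le c$. Let $L=\mathrm dp_{\theta'}/\mathrm dp_\theta$. Under $p_\theta$,*
$$L=1+(\theta'-\theta)^\top(w-\nabla\psi(\theta))+\zeta,\qquad\|\zeta\|_4\le C\delta^2,\quad\|L-1\|_4\le C\delta.\tag{6}$$
*For all $\alpha$ and unit $v$, $|\sigma_v(\theta,\alpha)-\sigma_v(\theta',\alpha)|\le C\delta$. If $\theta'=\theta+\delta v$, the Kullback-Leibler divergence between the two laws of $\omega$, in either order, is at most $C\delta^2(\sigma_v(\theta,\alpha)^2+\delta^2)$.*

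**Proof.** Taylor's formula and uniform exponential moments give (6). Write $\mathrm E,\mathrm E'$ for the two expectations and $x,y$ for the corresponding values of $\sigma_v$. Let $\phi=v^\top s_{\theta,\alpha}(\omega)$ and $V=v^\top(w-\nabla\psi(\theta'))$. Then
$$\mathrm E'\phi^2\le x^2+x\|\phi\|_4\|L-1\|_4\le(x+C\delta)^2,$$
and hence
$$x^2=\mathrm E[\phi V]=\mathrm E'[\phi V]-\mathrm E[\phi V(L-1)]\le y(x+C\delta)+C\delta x .$$
This forces $x\le y+2C\delta$, and the roles can be exchanged.

The Kullback-Leibler divergence is at most the $\chi^2$ divergence, which equals $\|\mathrm E[L-1\mid\omega]\|_2^2\le(\delta x+C\delta^2)^2$. The other order follows by exchanging the roles and using $y\le x+C\delta$. □

Call a market *smooth* if it has a Lebesgue density $p$, locally absolutely continuous on almost every line parallel to $\mathbf 1$, such that $S=\partial_{\mathbf 1}p/p$ has a finite moment of some order $q>2$. Gaussian vectors are smooth, as are vectors of independent gamma variables of shape $3$. Adding an independent vector preserves smoothness, since it replaces $S$ by a conditional expectation.

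**Lemma 4.** *If $\theta$ is smooth, $|v|=1$ and $\sigma_v(\theta,\alpha)=0$, then $\sigma_v(\theta,\alpha')\le C_\theta|\alpha'-\alpha|$ for all $\alpha'\in\mathbb P$.*

**Proof.** Constants here may depend on $\theta$. Let $\epsilon=|\alpha'-\alpha|$, $h(w)=(\alpha'-\alpha)^\top w$ and $w'=w+h(w)\mathbf 1$, so that $\alpha^\top w'=\alpha'^\top w$. Since $h$ is constant along $\mathbf 1$, this shear preserves volume, and $w'$ has density $p'(w)=p(w-h(w)\mathbf 1)$.

Fix $m\in(2,q)$. Integrating along the shear, then using the inequalities of Minkowski and Hölder, gives
$$\|p'^{1/m}-p^{1/m}\|_{L^m(\mathrm dw)}\le\|hS\|_{L^m(p)}/m\le C\epsilon .$$
Let $\mathrm E'$ and $\bar{\mathrm E}$ refer to $p'$ and $(p+p')/2$, and put $D=(p'-p)/(p'+p)$. The inequality $|x^m-y^m|\le m|x-y|\max(x,y)^{m-1}$ yields $\bar{\mathrm E}|D|^m\le C\epsilon^m$.

Put $V=v^\top(w-\nabla\psi(\theta))$, $\omega=\alpha^\top w$ and $\bar D=\bar{\mathrm E}[D\mid\omega]$. By hypothesis $\bar{\mathrm E}[V(1-D)\mid\omega]=0$, so
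$$\mathrm E'[V\mid\omega]=2\,\bar{\mathrm E}[VD\mid\omega]/(1+\bar D).$$
Use this formula where $\bar D\ge-1/2$, and Jensen's inequality elsewhere. Then, by Hölder,
$$\mathrm E'\big[\mathrm E'[V\mid\omega]^2\big]\le8\,\bar{\mathrm E}[V^2D^2]+8\,\bar{\mathrm E}[V^2\bar D^2]\le C\epsilon^2 .$$
The left side equals $\|\mathrm E[V(w')\mid\alpha'^\top w]\|_2^2$. Finally, $\|V(w')-V(w)\|_2\le C\epsilon$. □

**General comments.** Inequality (4) says that an invisible direction always moves the optimal portfolio, so blindness always matters. It holds because optimality is decided at $\theta-a\alpha$, which lies on the line along which the basket reveals $\psi$. The condition in Theorem 1(iii) is the identifiability condition of independent component analysis (Comon, 1994), here with known mixing and a single sensor. The first step of Theorem 1(ii) is a form of Eaton's (1986) characterization of spherical laws.

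## 3. Tracking portfolios from their own returns

The investor knows $\psi$, $a$, $\mathbb K$, the horizon $T$ and a speed $\nu\ge0$. An unknown sequence $\theta_t\in\mathbb K$ with $|\theta_{t+1}-\theta_t|\le\nu$ is fixed in advance. At round $t$ she chooses $\alpha_t\in\mathbb P$, possibly at random, and observes $\alpha_t^\top w_t$. The $w_t\sim p_{\theta_t}$ are independent. The minimax regret is
$$R_T(\nu)\doteq\inf_{\mathcal A}\ \sup_{(\theta_t)}\ \mathrm E\sum_{t=1}^T\mathrm G_{\theta_t}(\alpha_t).$$
The reference $r(\theta_t)$ is optimal at each round, so upper bounds apply to any other drifting reference.

A *design* is a probability measure $\xi$ on $\mathbb P$. Write $J(\theta,\xi)$ and $\mathrm G_\theta(\xi)$ for averages under $\xi$. The quantity that governs the regret is
$$M(n)\doteq\sup_{\theta\in\mathbb K}\ \inf_\xi\ \big\{n\,\mathrm G_\theta(\xi)+\operatorname{tr}J(\theta,\xi)^{-1}\big\},\tag{7}$$
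where the trace is infinite if the matrix is singular.

**Lemma 5.** *$M(n)$ is nondecreasing, $M(n)/n$ is nonincreasing, and $c\le M(n)\le C\sqrt n$. Suppose that some $\theta\in\mathbb K$, unit $v$ and $p\in(0,2]$ satisfy $\sigma_v(\theta,\alpha)^2\le C|\alpha-r(\theta)|^p$ for all $\alpha$. Then $M(n)\ge cn^{p/(p+2)}$.*

**Proof.** Monotonicity is immediate, and $J\preceq\Sigma$ gives $M\ge c$. By (3), $J(\theta,\mathbf 1_j)\succeq\Sigma\mathbf 1_j\mathbf 1_j^\top\Sigma/\Sigma_{jj}$. Spreading mass $n^{-1/2}$ evenly over the vertices, and putting the rest on $r(\theta)$, gives $M\le C\sqrt n$. For the last claim, let $x=\mathrm E_\xi|\alpha-r(\theta)|^2$. By Jensen's inequality, the objective in (7) is at least $c(nx+x^{-p/2})\ge cn^{p/(p+2)}$. □

Our algorithm is $\mathcal{WOB}$, for "Watch One Basket". Its constants are chosen in this order: $c_1$ small, then $c_2$ small and $C_1$ large. Let $n$ be the largest integer at most $T$ with $n\nu\le c_2\sqrt{M(n)/n}$. Put
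$$M=M(n),\qquad\rho=c_1/\sqrt M,\qquad\epsilon=c_2\sqrt{M/n}.$$
Fix a finite $\epsilon$-net $\mathbb X\subset\mathbb K$. At each net point, fix a design whose objective in (7) is at most $2M$. By Carathéodory's theorem it can have finite support. The algorithm restarts every $n$ rounds, and each block has two stages.

1. Hold each stock alone for $N=\lceil C_1M\ln n\rceil$ rounds. Let $x_0$ be the net point whose mean is closest to the vector of average returns. Let $\mathbb X_0$ consist of the net points within $\rho/4$ of $x_0$.
2. For $k=1,2,\dots$, let $\hat\theta_k$ be the point of $\mathbb X_0$ closest to $x_{k-1}$, and $\xi_k$ its design. Draw $\alpha\sim\xi_k$, observe $\omega$, and set, with $\eta_k=2/(k+1)$,
$$y_k=\hat\theta_k+J(\hat\theta_k,\xi_k)^{-1}s_{\hat\theta_k,\alpha}(\omega),\qquad x_k=(1-\eta_k)x_{k-1}+\eta_ky_k .\tag{8}$$

**Theorem 2.** *For every exponential family and class $\mathbb K$ as above, there are $T_0$ and $\nu_0>0$ such that, for $T\ge T_0$ and $0\le\nu\le\nu_0$,*
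$$c\,T\Phi\le R_T(\nu)\le C\,T\Phi\ln T,\qquad\Phi\doteq\min_{1\le m\le T}\Big\{\frac{M(m)}m+m^2\nu^2\Big\}.$$
*The upper bound is achieved by $\mathcal{WOB}$. In particular, $cM(T)\le R_T(0)\le CM(T)\ln T$.*

**Proof.** Since $M\ge c$, we can make $n$ as large as needed through $T_0$ and $\nu_0$. Also $\Phi\asymp M(n)/n$. Indeed, the term $m=n$ gives the upper bound. For $m\le n$ we have $M(m)/m\ge M(n)/n$. For $m>n$, maximality of $n$ gives $m^2\nu^2\ge c_2^2M(n)/(2n)$.

We bound the regret block by block, starting with one step of (8).

**Lemma 6.** *Suppose the current market $\theta'$ satisfies $\delta=|\theta'-\hat\theta_k|\le\rho$. Then, given the past, $|\mathrm Ey_k-\theta'|\le\delta/8$ and $\mathrm E|y_k-\mathrm Ey_k|^2\le CM$.*

**Proof.** Let $z=y_k-\hat\theta_k$, and take norms under $\xi_k\otimes p_{\hat\theta_k}$. Under that law, $z$ is centered and its covariance with $w$ is the identity. Moreover $\|z\|_2^2=\operatorname{tr}J(\hat\theta_k,\xi_k)^{-1}\le2M$ and $\|z\|_4\le CM$. By (6), under the true market,
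$$|\mathrm Ez-(\theta'-\hat\theta_k)|\le\|z\|_2\|\zeta\|_2\le C\sqrt M\delta^2\le Cc_1\delta,$$
$$\mathrm E|z|^2\le2M+\|z\|_2\|z\|_4\|L-1\|_4\le2M+CM^{3/2}\delta\le CM .$$
Take $c_1$ small. □

*Upper bound.* All markets of a block are within $\epsilon$ of its first market $\theta$. Since $M^2\le Cn$, we have $\epsilon\le Cc_2/\sqrt M$. Returns are uniformly subexponential, and $\nabla\psi$ is bi-Lipschitz on $\mathbb K$. So by Bernstein's inequality, with probability at least $1-1/n$,
$$|x_0-\theta|\le C\big(\epsilon+\sqrt{(\ln n)/N}\big).$$
Choose $c_2$ and $C_1$ so that this bound and $\epsilon$ are both at most $\rho/8$. Stage 1 and its failure event together cost at most $CM\ln n$.

Condition on success. Then $\mathbb X_0$ contains a point within $\epsilon$ of $\theta$, and all its points are within $\rho$ of every market of the block. Hence $|\hat\theta_k-\theta|\le2|x_{k-1}-\theta|+\epsilon$. By Lemma 6, the conditional mean of $y_k$ is within $|x_{k-1}-\theta|/4+2\epsilon$ of $\theta$.

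Let $e_k=\mathrm E|x_k-\theta|^2$. Convexity of the square and $\epsilon^2\le\eta_kM$ give
$$e_k\le(1-\eta_k)e_{k-1}+\eta_k\Big(\frac{e_{k-1}}8+8\epsilon^2\Big)+C\eta_k^2M\le\Big(1-\frac7{4(k+1)}\Big)e_{k-1}+\frac{CM}{(k+1)^2}.$$
By induction, $e_k\le CM/(k+1)$. By (2), step $k$ costs at most $C(M/n+e_{k-1}+\epsilon^2)\le CM/k$. Each of the at most $2T/n$ blocks therefore costs at most $CM\ln n$.

*Lower bound.* Consider any algorithm on a block of large length $m$, and now write $M=M(m)$. Put $\delta=\kappa\sqrt{M/m}$, with $\kappa$ small. The constants below do not depend on $\kappa$. Choose $\bar\theta$ at which the infimum in (7) is at least $M/2$. By thickness, $\mathbb K$ contains a ball of radius $\delta$ whose center $\theta$ is within $C\delta$ of $\bar\theta$.

Run the algorithm in the constant market $\theta$, and let $\xi$ be the average law of its portfolios. Suppose its regret $m\mathrm G_\theta(\xi)$ is below $\kappa^2M$. We claim that some unit $v$ satisfies
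$$v^\top J(\bar\theta,\xi)v\le C/M,\qquad|\mathrm Dr(\bar\theta)v|\ge c.\tag{9}$$
By (2), $m\mathrm G_{\bar\theta}(\xi)\le C\kappa^2M\le M/4$. So $\operatorname{tr}J(\bar\theta,\xi)^{-1}\ge M/4$, and some unit $v$ has $v^\top J(\bar\theta,\xi)v\le4d/M$. Averaging (4) over $\xi$ gives
$$|\mathrm Dr(\bar\theta)v|\ge c_0-4d/M-M/(4m).$$
This proves (9) when $M\ge12d/c_0$. Otherwise take $v=(\mathbf 1_1-\mathbf 1_2)/\sqrt2$, and use $\mathrm Dr\,v=v/a$ and $J\preceq\Sigma$.

Compare the constant market with the path $\theta+\tau_k\delta v$, where $\tau_k\in[0,1]$. By the chain rule, Lemma 3 and (9), the Kullback-Leibler divergence from the first law of the history to the second is at most
$$Cm\delta^2(1/M+\delta^2)=C(\kappa^2+\kappa^4M^2/m)\le1/2 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$. By (9), the two optimal portfolios at step $k$ are at least $c\tau_k\delta$ apart. So the two gaps of any portfolio sum to at least $c\tau_k^2\delta^2$, and the two regrets sum to at least $c\delta^2\sum_k\tau_k^2$. Thus, whenever $\sum_k\tau_k^2\ge m/10$, the constant market or the path costs at least $c\kappa^2M$.

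If $n=T$, take $m=T$ and $\tau_k=1$. Otherwise take $m=n+1$ and $\tau_k=2\min(k,m-k)/m$. This path leaves $\theta$ and returns to it. Its speed is at most $2\delta/m\le\nu$, provided $2\kappa\le c_2$. Choose the costly path in each of $\lfloor T/m\rfloor$ successive blocks. Once the earlier paths are fixed, the earlier history acts as internal randomness of the algorithm, so the argument applies to each block. The total is at least $cTM(n)/n$. □

**Theorem 3.**

*(a) If no market of $\mathbb K$ is blind, then $R_T(0)\asymp\ln T$. Up to a factor $\ln T$, $R_T(\nu)$ has order $1+T\nu^{2/3}$.*

*(b) If some market of $\mathbb K$ is blind and smooth, then $R_T(0)\asymp\sqrt T$. Up to a factor $\ln T$, $R_T(\nu)$ has order $\sqrt T+T\nu^{2/5}$.*

*When all markets of $\mathbb K$ are smooth, these are the only two cases.*

**Proof.** (a) By Lemma 2(i), $J(\theta,r(\theta))\succeq cI$ on $\mathbb K$. So $M\asymp1$, and Theorem 2 gives everything except the lower bound $c\ln T$.

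For that bound, take $\theta$ interior to $\mathbb K$ and consider the markets $\theta+au(\mathbf 1_1-\mathbf 1_2)$ for small $|u|$. Their optimal first weight is $r_1(\theta)+u$. The van Trees inequality (Gill & Levit, 1995) bounds the Bayes squared error of any estimator of $u$ below by $1/(I_0+I)$. Here $I_0$ is the Fisher information of a smooth compactly supported prior, and $I$ is the expected information of the data. At round $t$ we have $I\le Ct$, even if all stocks are observed. By (2), that round costs at least $c/t$. This argument applies to every family.

(b) Lemmata 4 and 5 give $M(n)\asymp\sqrt n$, and Theorem 2 applies. To remove the logarithm when $\nu=0$, hold each stock alone for $\lceil\sqrt T\rceil$ rounds. Matching means gives $\hat\theta\in\mathbb K$ with $\mathrm E|\hat\theta-\theta|^2\le C/\sqrt T$. Then hold $r(\hat\theta)$. □

**Comments on $\mathcal{WOB}$ and Theorem 2.** Update (8) is a natural gradient step (Amari, 1998) for incomplete data, in the manner of Titterington (1984). Restarting follows Besbes et al. (2015). Fisher information is local, so one might expect it to miss the nonlinear terms of the likelihood. The bound $M(n)^2\le Cn$, which comes from the option of holding single stocks, keeps those terms under control in both halves of the proof.

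## 4. Examples

The results of this section are analytic. We take the three premium generators tested by Nock et al., and the exponential generator of their Table 1. Let $d=2$ and let $\mathbb K$ be as in (1), with $\mathbb A=\{(1-u,u):u\in\mathbb I\}$ for a compact interval $\mathbb I$.

*Table 1. Order of $R_T(0)$. The entry $T^{1/3}$ holds up to a factor $\ln T$, the others up to constants.*

| Generator $\psi$ | The fool: $\frac12\in\mathbb I$ | In between: $\mathbb I\subset(0,\frac12)$ | The wise: $0\in\mathbb I\subset[0,\frac12)$ |
|---|---|---|---|
| Markowitz: $\frac12\theta^\top\Sigma\theta$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| KL: $\sum_j(\theta_j\ln\theta_j-\theta_j)$ | $\sqrt T$ | $\ln T$ | $\sqrt T$ |
| IS: $-\sum_j\ln\theta_j$ | $\sqrt T$ | $\ln T$ | $T^{1/3}$ |
| EXP: $\sum_je^{\theta_j}$ | $\ln T$ | $\ln T$ | $\ln T$ |

**Smooth generators.** The first two rows follow from Theorems 1 and 3, once KL is known to be smooth. For KL, $-w_j$ is infinitely divisible with Lévy density $e^{-\theta_jx}/x^2$ on $x>0$. This dominates $3e^{-(\theta_j+3)x}/x$. So $-w_j$ has an independent gamma summand of shape $3$, which gives smoothness.

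**Lattice returns.** EXP gives Poisson returns. A portfolio with rationally independent weights then reveals all of $w$. Such portfolios are dense, so $M\asymp1$, even at blind markets. This relies on observing $\omega$ exactly.

**Intermediate rates.** The IS row is the case $p=1$ of the next result.

**Theorem 4.** *Let $\psi(\theta)=-p(\ln\theta_1+\ln\theta_2)$ with $0<p<2$. In the three columns of Table 1, $R_T(0)$ has order $\sqrt T$, $\ln T$ and $T^{p/(p+2)}$, the last up to a factor $\ln T$. Hence every exponent in $(0,1/2)$ occurs.*

**Proof.** The variables $X_j=-w_j$ are independent gamma with shape $p$. The second column follows from Theorems 1(iv) and 3(a).

*The fool.* Let $r(\theta)=\alpha=(\frac12,\frac12)$ and $v=(1,-1)/\sqrt2$, so that $\sigma_v(\theta,\alpha)=0$. Rescaling the stocks gives $\sigma_v(\theta,\alpha')=\sigma_{v'}(\theta',\alpha)$, where $\theta'_j=\theta_j\alpha_j/\alpha'_j$ and $v'_j=v_j\alpha_j/\alpha'_j$. By Lemma 3, this is at most $C|\alpha'-\alpha|$ for $\alpha'$ near $\alpha$. The bound is trivial for other $\alpha'$. So the proof of Theorem 3(b) applies.

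*The wise, lower bound.* Let $r(\theta)=\mathbf 1_1$, let $f$ be the density of $X_1$, and put
$$H(h)^2=\int\big(\sqrt{f(x+h)}-\sqrt{f(x)}\big)^2\mathrm dx.$$
The bound $H(h)^2\le C|h|^p$ is classical (Ibragimov & Has'minskii, 1981). Indeed, for $0<h\le1$, the range $x\le h$ contributes at most $C\Pr(X_1\le2h)$. The rest contributes at most $Ch^2\int_h^\infty(1+x^{-2})f$. Both are $O(h^p)$.

For $u\le1/2$, observing $\omega$ amounts to observing $Y=X_1+tX_2$ with $t=u/(1-u)$. Let $\mathrm E\phi(Y)^2\le1$, and put $F(z)=\mathrm E\phi(X_1+tz)$ and $Q(z)^2=\mathrm E\phi(X_1+tz)^2$. By Cauchy-Schwarz,
$$|F(z)-F(z')|\le H(t(z-z'))\,(Q(z)+Q(z')).$$
With $Z,Z'$ independent copies of $X_2$, this gives
$$\mathrm{Cov}(X_2,\phi(Y))=\tfrac12\mathrm E[(Z-Z')(F(Z)-F(Z'))]\le Cu^{p/2}.$$
By (3), $\sigma_{\mathbf 1_2}(\theta,(1-u,u))^2\le Cu^p$, which also holds trivially for $u>1/2$. Lemma 5 gives $M(n)\ge cn^{p/(p+2)}$.

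*The wise, upper bound.* Let $\theta\in\mathbb K$, $|v|=1$, and let $u>0$ be small. Testing (3) with a multiple of $\omega$ gives $\sigma_v\ge c|v_1|-Cu$.

Next let $\ell=\frac12\min_{\mathbb K}\mathrm EX_2$, and consider the observable event $(1-u)X_1+uX_2\le\ell u$. It has probability at least $cu^p$. On it, $X_2\le\ell$ and $X_1\le C$. Testing (3) with its normalized indicator gives $\sigma_v\ge cu^{p/2}(\ell|v_2|-C|v_1|)$.

Use the second bound when $|v_1|$ is small, and the first otherwise. We obtain $u_0>0$ such that $J(\theta,(1-u,u))\succeq cu^pI$ for $0<u\le u_0$.

If $r_2(\theta)\le u_0$ and $n$ is large, the single portfolio with $u=\max\{r_2(\theta),n^{-1/(p+2)}\}$ has objective at most $Cn^{p/(p+2)}$ in (7). The markets with $r_2(\theta)\ge u_0$ form a compact set without blind points, on which the infimum is bounded. So $M(n)\asymp n^{p/(p+2)}$, and Theorem 2 concludes. □

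**Rare jumps cure blindness.** In any dimension, add $d$ independent Poisson jump factors to a Gaussian market:
$$\psi(\theta)=\tfrac12\theta^\top\Sigma_0\theta+\varepsilon\sum_{j=1}^d\exp(z_j^\top\theta),\qquad z_j=\mathbf 1_j+2j\mathbf 1 .$$
For every $\alpha\in\mathbb P$, the numbers $z_j^\top\alpha\in[2j,2j+1]$ are distinct and nonzero. So the functions $1$, $b$ and $\exp(-bz_j^\top\alpha)$ of $b$ are linearly independent. If $v^\top\nabla^b_{\mathrm P}$ vanishes for all $b$, then $v$ is orthogonal to the basis $(z_j)$, and $v=0$. Hence no market is blind. On every class $\mathbb K$, the regret is $\Theta(\ln T)$ for each $\varepsilon>0$, and $\Theta(\sqrt T)$ for $\varepsilon=0$.

## 5. Conclusion

Passing from variances to divergences changes what an investor can learn from her own account. In Markowitz' model she must pay to explore. In many other exponential families, the shape of her own return's distribution supplies the missing information, and the premium gradients tell exactly when it does.

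Our results have three limits. The general bounds differ by a logarithm. The constants may be large in high dimension or near a blind market, and we make no claim of computational efficiency. Finally, we treat only markets where the ban on short sales does not bind. Elsewhere, an invisible direction may concern only rejected stocks, so (4) can fail, and we leave that classification open.

## References

Amari, S.-I. Natural gradient works efficiently in learning. *Neural Computation*, 10:251–276, 1998.

Besbes, O., Gur, Y., and Zeevi, A. Non-stationary stochastic optimization. *Operations Research*, 63:1227–1244, 2015.

Broder, J. and Rusmevichientong, P. Dynamic pricing under a general parametric choice model. *Operations Research*, 60:965–980, 2012.

Comon, P. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

Du, Y., Wang, S., Fang, Z., and Huang, L. Continuous mean-covariance bandits. In *NeurIPS*, 2021.

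Eaton, M. L. A characterization of spherical distributions. *J. Multivariate Analysis*, 20:272–276, 1986.

Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1:59–79, 1995.

Ibragimov, I. A. and Has'minskii, R. Z. *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

Liu, X., Baudry, D., Zimmert, J., Rebeschini, P., and Akhavan, A. Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980, 2025.

Marcinkiewicz, J. Sur une propriété de la loi de Gauss. *Mathematische Zeitschrift*, 44:612–618, 1939.

Nock, R., Magdalou, B., Briys, E., and Nielsen, F. On tracking portfolios with certainty equivalents on a generalization of Markowitz model: the fool, the wise and the adaptive. In *28th ICML*, pp. 73–80, 2011.

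Shamir, O. On the complexity of bandit and derivative-free stochastic convex optimization. In *26th COLT*, 2013.

Sundberg, R. Maximum likelihood theory for incomplete data from an exponential family. *Scandinavian J. Statistics*, 1:49–58, 1974.

Titterington, D. M. Recursive parameter estimation using incomplete data. *J. Royal Statistical Society B*, 46:257–267, 1984.

Ziemann, I. and Sandberg, H. On uninformative optimal policies in adaptive LQR with unknown B-matrix. In *3rd L4DC*, 2021.
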